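# One Secret at a Time: The Price of Separate Protection in Summary Statistic Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A data holder with several confidential statistics can perturb each one on its own or coordinate the perturbations. We ask how much distortion the first choice wastes. We work in the multi-secret framework of Wang et al., with $d$ secret means, a flat prior, and a fixed privacy budget. If the attacker wins by guessing any one of several possibly overlapping groups of secrets, the worst-case loss is a factor $\Theta(d^{1/4})$. It falls to $(\frac13+o(1))\ln d$ when the distortion budget is at least the norm of the tolerance vector, and we determine it up to constants at every point in between. For disjoint groups, the corresponding answers are $\Theta(\sqrt{\ln d})$ and $\Theta(1)$. All upper bounds are attained by quantizing each secret separately.

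## 1 Introduction

Organizations that share data often need to keep some of its aggregate properties confidential. Summary statistic privacy [2] measures the risk of a release by the probability that an attacker recovers such a property within a tolerance. It measures the cost by a worst-case Wasserstein distance between the true and released distributions.

Wang et al. [1] extended this framework to $d$ secrets. Under their *group secrets privacy*, an attack succeeds when it recovers every secret in some group. Their main mechanism assigns each secret a bin width and quantizes it without reference to the others. This is convenient: each statistic has an error bound fixed in advance, and the statistics can be released by parties that never communicate.

A coordinated mechanism has an additional option. It can choose at random which secrets to perturb and by how much, so that the attacker must also guess the allocation. This raises our question: **how much more distortion can it cost to protect the secrets one at a time?**

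We study the disjoint groups of [1] and also overlapping groups, which arise, for example, when several confidential recipes share ingredients. Overlapping groups can express every monotone rule for when a dataset is compromised.

### 1.1 Main contributions

**General Bounds (§4).** We determine the worst-case price of separate protection, up to constants, as a function of $d$ and of the ratio between the tolerances and the distortion budget. The upper bound comes from one attack that depends on neither the groups nor the mechanism.

**A Sharp Constant (§5).** For small tolerances, the price is $(\frac13+o(1))\ln d$. The extremal mechanism needs only about $2\log_2 d$ random bits.

**Disjoint Groups (§6).** For the metrics of [1], we obtain a much smaller price, again with matching bounds. The constants are independent of the tolerances, bin widths, and groups.

| | Budget at least $\lVert\epsilon\rVert_2$ | Arbitrary budget |
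|---|---|---|
| Disjoint groups | $\Theta(1)$ | $\Theta(\sqrt{\ln d})$ |
| Arbitrary groups | $(\frac13+o(1))\ln d$ | $\Theta(d^{1/4})$ |

*Table 1: Worst-case price of separate protection for tolerance vector $\epsilon$ and a fixed privacy budget.*

## 2 Related Work

**Summary Statistic Privacy.** For one secret, Lin et al. [2] show that quantization is within a small constant of optimal in several models. Quantization has also been analyzed under statistic maximal leakage [3], and optimal additive masks for a scalar secret are studied in [4]. The closest work is [1, Prop. 6.2 and App. F], which compares coordinatewise quantization with the optimum for disjoint groups. Its factors depend on the tolerances and bin widths, and §6 explains why we do not rely on its lower bounds. We know of no earlier determination of the worst-case factor, or treatment of overlapping groups in this framework.

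**Correlated Versus Independent Choices.** The correlation gap of Agrawal et al. [5] compares a joint distribution with the product of its marginals. We instead optimize both mechanisms and compare their distortions at equal privacy.

**Techniques.** Guessing segment midpoints comes from [1, 2]. Harmonic weights, and the logarithmic loss they cause, are familiar from the theory of guessing [6]. We also use an inhomogeneous form of a standard inequality for monotone events [7, Thm. 2.38], affine hashing [8], and the theta-function bound for lattice points [9]. The forms we need are proved below.

## 3 Problem Formulation

**Notation.** We write $[d]=\{1,\dots,d\}$ and $\ln_+x=\max(\ln x,0)$. All norms are Euclidean. A subscript $T$ in asymptotic notation means that the constants depend only on $T$.

**Data and Secrets.** The data are Gaussian with known covariance and mean $\theta\in\mathbb R^d$. The secrets are $\theta_1,\dots,\theta_d$, with tolerances $\epsilon_i>0$. The prior is uniform on $[0,M]^d$, with $M$ large.

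**Data Release Mechanism.** A mechanism maps $\theta$ to a possibly random mean $\theta'$. Its *distortion* is the worst-case Wasserstein-2 distance between the two distributions, which equals $\sup\|\theta-\theta'\|$. We use Gaussianity only for this identity, so any location family with finite second moments would do.

A mechanism is *separate* if each $\theta_i'$ is generated from $\theta_i$ alone, independently across $i$. Its distortion is then $\|a\|$, where $a_i=\sup|\theta_i-\theta_i'|$.

**Threat Model.** Let $\mathcal B$ be a nonempty family of nonempty subsets of $[d]$, called groups. The attacker knows the mechanism, sees $\theta'$, and makes a possibly random guess $\hat g$. The *risk* is

$$\Pi=\sup_{\hat g}\ \mathbb P\big(\exists b\in\mathcal B\ \ \forall i\in b:\ |\hat g_i-\theta_i|\le\epsilon_i\big).$$

For disjoint groups this is the metric of [1]. Singleton groups give union privacy, and a single group gives intersection privacy.

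### 3.1 The Price of Separate Protection

Fix a privacy budget $T\in(0,1)$. Let $\Delta^{\rm joint}$ be the infimum of all $\Delta$ such that, for all large $M$, some mechanism has risk at most $T$ and distortion at most $\Delta$. Define $\Delta^{\rm sep}$ in the same way using separate mechanisms. For $\rho\in[1,\infty]$, the *price* is

$$\Gamma_T(d,\rho)=\sup_{\mathcal B,\epsilon}\ \frac{\Delta^{\rm sep}}{\max\{\Delta^{\rm joint},\ \|\epsilon\|/\rho\}}.$$

Thus $\Gamma_T(d,\rho)$ is the factor by which a sufficient distortion budget $\Delta\ge\|\epsilon\|/\rho$ may have to grow when coordination is forbidden. It is nondecreasing in $\rho$. At $\rho=\infty$ it is the worst ratio $\Delta^{\rm sep}/\Delta^{\rm joint}$. At $\rho=1$ the budget is large enough to move every secret by its tolerance at once.

## 4 General Bounds on the Price of Separate Protection

**Theorem 4.1 (Price for arbitrary groups).** *Fix $T\in(0,1)$ and let $d$ be sufficiently large. For $\rho\in[1,\infty]$, put $r=\min(\rho,d^{3/8})$ and $\Lambda=\ln(e\,d^{3/8}/r)$. Then*

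$$\Gamma_T(d,\rho)=\Theta_T\Big(\ln d+(r^2\Lambda)^{1/3}\Big).$$

*In particular, $\Gamma_T(d,\infty)=\Theta_T(d^{1/4})$.*

The proof is in App. A.3. The price has order $\ln d$ for $\rho\le\ln d$. It then grows as $\rho^{2/3}$, up to a logarithmic factor, and saturates at $\rho=d^{3/8}$. The lower bounds use equal tolerances. They hold against every mechanism that fixes per-secret error bounds $a_i$ and is charged $\|a\|$, even if its noise is correlated.

**Proof Sketch.** The attacker adds independent offsets to the released means. Each offset has density about $1/(2K|x|)$ over a range of scales and is zero otherwise. Against an error $z_i$, this is about as effective as attacking a quantizer with bin half-width $K|z_i|$. A mechanism that withstands the attack therefore has an error vector that can be rounded to a good separate quantizer.

Two things constrain $K$. The offset density must have mass at most one, which gives the term $\ln d$. Nonzero offsets also miss unperturbed secrets, and the quantizer must spend distortion to reproduce those misses. This gives the second term.

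For the lower bound, the mechanism perturbs a random block at a random scale. The groups require the attacker to hit enough secrets in every block while missing few overall. The attacker must then divide a limited number of nonzero offsets among all locations and scales.

## 5 A Sharp Constant for Small Tolerances

**Theorem 5.1 (Sharp price).** *Fix $T\in(0,1)$. If $1\le\rho=o(\ln d)$, then*

$$\Gamma_T(d,\rho)=\big(\tfrac13+o(1)\big)\ln d.$$

(Proof in App. A.4.) The constant comes from the range of scales that the attacker must cover. Normalize the budget to one. Errors much smaller than $d^{-1/2}$ can all be rounded up at negligible cost. Errors much larger than $\epsilon_i^{1/3}$ are so few that a quantizer can hide all of them. The remaining scales span a ratio of at most about $d^{1/3}$, with the worst case at $\epsilon_i\approx d^{-1/2}$.

The separation is strong. In our construction, a joint mechanism of distortion $\Delta$ has risk $o(1)$. For any fixed $\delta>0$, every separate mechanism of distortion at most $(\frac13-\delta)\Delta\ln d$ has risk $1-o(1)$.

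## 6 A Case Study: Disjoint Groups

Let $\Gamma^{\rm disj}_T$ be the price when $\mathcal B$ is restricted to families of disjoint groups.

**Theorem 6.1 (Price for disjoint groups).** *Fix $T\in(0,1)$. For all $d\ge1$ and $\rho\in[1,\infty]$,*

$$\Gamma^{\rm disj}_T(d,\rho)=\Theta_T\Big(\sqrt{\ln(e\min(\rho,d))}\Big).$$

*If every group has at most $\ell$ secrets, the upper bound holds with $\ell$ in place of $d$.*

(Proof in App. A.5.) Separate quantization is therefore within a constant of optimal whenever the groups are disjoint and either their sizes or $\rho$ are bounded. Polynomial losses require overlap.

The lower-bound example has $\beta$ groups of $k$ secrets with unit tolerances, and meets the privacy budget with distortion $3\sqrt\beta$. The group bound stated in [1, Thm. 5.3 and App. F.2] would require distortion above $\sqrt{\beta k}$, so it cannot hold for all mechanisms. Its last step assumes that one pair of parameters realizes the posterior ranges of all secrets simultaneously. This is true for box-shaped posterior supports but fails in our example.

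## 7 Conclusion and Future Work

We determined the worst-case cost of protecting secret means one at a time, for both disjoint and overlapping groups. Our results assume a flat prior and a fixed privacy budget. We leave open the price when $T$ decreases with $d$, and its dependence on group size when groups overlap.

## References

[1] S. Wang, R. Wei, M. Ghassemi, E. Kreačić, V. K. Potluru. Guarding multiple secrets: Enhanced summary statistic privacy for data sharing. arXiv:2405.13804, 2024.

[2] Z. Lin, S. Wang, V. Sekar, G. Fanti. Summary statistic privacy in data sharing. arXiv:2303.02014, 2023.

[3] S. Wang, Z. Lin, G. Fanti. Statistic maximal leakage. arXiv:2411.18531, 2024.

[4] J. Pääkkönen. Optimal additive integer masks for one-guess vulnerability under an absolute-moment budget. arXiv:2611.16066, 2026.

[5] S. Agrawal, Y. Ding, A. Saberi, Y. Ye. Price of correlations in stochastic optimization. *Operations Research*, 2012.

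[6] E. Arıkan. An inequality on guessing and its application to sequential decoding. *IEEE Trans. Inf. Theory*, 1996.

[7] G. Grimmett. *Percolation*, 2nd ed. Springer, 1999.

[8] J. L. Carter, M. N. Wegman. Universal classes of hash functions. *J. Comput. Syst. Sci.*, 1979.

[9] J. E. Mazo, A. M. Odlyzko. Lattice points in high-dimensional spheres. *Monatsh. Math.*, 1990.

## Appendix A: Proofs

### A.1 Preliminaries

Write $z=\theta-\theta'$ for the error and $\theta'+x$ for the guess. The *offset* $x$ *hits* secret $i$ if $|x_i-z_i|\le\epsilon_i$. A set is *winning* if it contains a group.

For $p\in[0,1]^d$, let $W_p$ contain each $i$ independently with probability $p_i$, and let $\mu(p)$ be the probability that $W_p$ is winning. The function $\mu$ is multilinear and nondecreasing. For $a\in[0,\infty)^d$, define

$$p_i(a)=\min(1,\epsilon_i/a_i),\qquad \pi(a)=\mu(p(a)).$$

We use the following Chernoff bound. A sum $Y$ of independent $[0,1]$-valued variables satisfies $\mathbb P(Y\le(1-\delta)\mathbb EY)\le e^{-\delta^2\mathbb EY/2}$ for $0<\delta<1$.

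**Lemma A.1 (Additive noise).** *Let $Z$ be a random vector with $\|Z\|\le\Delta$. Suppose that, against the error $Z$, every fixed offset hits a winning set with probability at most $T_0<T$. Then $\Delta^{\rm joint}\le\Delta$.*

*Proof.* Release $\theta'=\theta-Z$. An attack with offset $x(\theta')$ succeeds with probability

$$M^{-d}\int\mathbb P\big(y+Z\in[0,M]^d,\ x(y)\text{ hits a winning set}\big)\,dy\le(1+2\Delta/M)^d\,T_0.$$

This is below $T$ for large $M$. Randomized attacks are averages of such attacks. ∎

**Lemma A.2 (Attacking fixed error bounds).** *If $|z_i|\le a_i$ always holds for each $i$, then the risk is at least $\mu(p)$, where $p_i=1/\max(1,\lceil a_i/\epsilon_i\rceil)$. In particular, $p_i\ge\epsilon_i/(a_i+\epsilon_i)$, and $p_i=1$ if $a_i\le\epsilon_i$.*

*Proof.* Cover $[-a_i,a_i]$ by $1/p_i$ intervals of length $2\epsilon_i$. Independently for each $i$, use a uniformly chosen midpoint as the offset. Given $z$, the hits are independent and have probabilities at least $p_i$. ∎

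**Lemma A.3 (Quantization).** *If $\pi(a)\le T'$ and $T\le T'<1$, then*

$$\Delta^{\rm sep}\le\frac{\ln(1-T')}{\ln(1-T)}\,\|a\|.$$

*Proof.* Quantize $\theta_i$ into bins of length $2a_i$ and release the midpoint, leaving $\theta_i$ unchanged if $a_i=0$. The distortion is at most $\|a\|$. Except on outputs of probability $o(1)$ as $M\to\infty$, the posterior is uniform on a product of full bins. Hence the risk is at most $\pi(a)+o(1)$. It remains to prove, for real $K\ge1$,

$$1-\pi(Ka)\ge(1-\pi(a))^{1/K}.\tag{1}$$

Indeed, every $K>\ln(1-T')/\ln(1-T)$ then gives $\pi(Ka)<T$.

For a down-closed family of sets, let $\nu(q)$ be its probability when each $i$ is absent independently with probability $q_i$. We claim that $\nu(q^K)\le\nu(q)^K$, with powers taken coordinatewise. Conditioning on one coordinate and using induction reduces this to

$$(1-t^K)x^K+t^Ky^K\le((1-t)x+ty)^K\qquad(0\le x\le y,\ 0\le t\le1).$$

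The two sides agree at $y=x$, and the derivative in $y$ of the left side is at most that of the right.

Apply the claim to the non-winning sets, with $q=1-p(Ka)$. We have $q_i^K\ge1-p_i(a)$. This is trivial if $p_i(a)=1$, and is Bernoulli's inequality otherwise. Thus $1-\pi(a)\le\nu(q^K)\le(1-\pi(Ka))^K$, which is (1). ∎

The problem is invariant under scaling. For upper bounds on the price, we may therefore assume that $\|\epsilon\|\le\rho$ and that some mechanism has distortion at most $1$ and risk at most $T$.

### A.2 Rounding a Joint Mechanism

Let $G(u)=u\big(3+\frac13\ln\frac1u\big)$ for $0<u\le1$, and $G(u)=3$ for $u>1$. This function is concave and nondecreasing.

**Lemma A.4.** *Let $0<\eta\le(1-T)/4$ and*

$$K\ge K_0:=\frac{3+\ln(1/\eta)+\frac13\ln d}{1-\eta}.$$

*If some mechanism has distortion at most $1$ and risk at most $T$, then some $a$ satisfies $\pi(a)\le T':=(T+\eta)/(1-\eta)<1$ and*

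$$\|a\|^2\le(1+\eta^2)K^2+\eta^{-4}\min\Big\{\|\epsilon\|^2,\ \frac{d}{\eta K^2}\,G\Big(\frac{\eta K\|\epsilon\|^2}{d}\Big)\Big\}.$$

*Proof.* **The attack.** Put $\sigma=\eta/\sqrt d$ and $A_i=(\epsilon_i/(\eta K))^{1/3}$. For a nonzero integer $m$, put $y_{im}=(2|m|-1)\epsilon_i$. Choose independent offsets $X_i$ with

$$\mathbb P(X_i=2m\epsilon_i)=\frac{\epsilon_i}{K\max(y_{im},\sigma)}\qquad\text{whenever }y_{im}\le A_i.$$

Let $q_i$ be the sum of these masses, and put the remaining mass at zero. We check that $q_i<1$.

Let $v_i=\max(\epsilon_i,\sigma)$ and $u_i=\eta K\epsilon_i^2$. If $u_i>1$, then $A_i<\epsilon_i$ and $q_i=0$. Otherwise, the terms $m=\pm1$ contribute at most $2/K$, and comparison of the other terms with an integral gives

$$Kq_i\le2+\int_{\epsilon_i}^{A_i}\frac{dy}{\max(y,\sigma)}\le3+\ln_+\frac{A_i}{v_i}\le3+\frac13\ln_+\frac1{\eta Kv_i^2}.$$

Using $v_i\ge\sigma$ and $K\ge1$ gives $q_i\le K_0(1-\eta)/K\le1-\eta$. Using $v_i\ge\epsilon_i$ gives $q_i\epsilon_i^2\le G(u_i)/(\eta K^2)$. By Jensen's inequality,

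$$\sum_iq_i\epsilon_i^2\le\min\Big\{\|\epsilon\|^2,\ \frac{d}{\eta K^2}\,G\Big(\frac{\eta K\|\epsilon\|^2}{d}\Big)\Big\}.\tag{2}$$

Given $z$, the attack succeeds with probability $\mu(h)$, where $h_i=\mathbb P(|X_i-z_i|\le\epsilon_i)$. The risk is at most $T$, so we can fix $z$ with $\|z\|\le1$ and $\mu(h)\le T$.

**The quantizer.** Call $i$ *central* if $|z_i|\le\epsilon_i$. Otherwise, let $m$ be the integer with the sign of $z_i$ such that $y_{im}<|z_i|\le y_{im}+2\epsilon_i$. Call $i$ *near* if $y_{im}\le A_i$, and *far* otherwise. Define $a$ as follows.

- For near $i$, set $a_i=K\max(|z_i|,\sigma)$. The offset $2m\epsilon_i$ hits $i$, so $p_i(a)\le h_i$.
- For far $i$, use the same formula. Since $|z_i|>A_i$, we get $p_i(a)\le\epsilon_iz_i^2/(KA_i^3)=\eta z_i^2$.
- For central $i$, independently set $a_i=\epsilon_i/\eta$ with probability $q_i/(1-\eta)$, and $a_i=0$ otherwise. Then $\mathbb Ep_i(a)=1-q_i\le h_i$.

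Multilinearity and a union bound over the far coordinates give

$$\mathbb E\pi(a)\le\mu(h)+\eta\|z\|^2\le T+\eta.$$

The near and far coordinates contribute at most $K^2(1+\eta^2)$ to $\|a\|^2$. The contribution $R$ of the central coordinates satisfies $\mathbb ER\le\eta^{-3}\sum_iq_i\epsilon_i^2$. By Markov's inequality, the event $R\le\mathbb ER/\eta$ has probability at least $1-\eta$. Some outcome in this event therefore has $\pi(a)\le T'$. Together with (2), this proves the lemma. ∎

### A.3 Proof of Thm. 4.1

**Upper bound.** Apply Lemma A.4 with $\eta=(1-T)/4$ and $K=K_0+(r^2\Lambda)^{1/3}$. By Lemma A.3, it suffices to show that the minimum in (2) is $O_T(K^2)$.

If $\rho\ge d^{3/8}$, then $K\ge d^{1/4}$, and the minimum is at most $3d/(\eta K^2)\le3K^2/\eta$.

Otherwise $r=\rho$ and $K^3\ge\rho^2\Lambda$, so $d/(K\rho^2)\le d/\rho^{8/3}\le e^{8\Lambda/3}$. The minimum is then at most

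$$\frac{\rho^2}{K}\Big(3+\frac13\ln_+\frac{d}{\eta K\rho^2}\Big)=O_T\Big(\frac{\rho^2\Lambda}{K}\Big)=O_T(K^2).$$

**Lower bound.** The term $\ln d$ follows from Thm. 5.1, proved independently in App. A.4, and monotonicity in $\rho$. Now put $K=(r^2\Lambda)^{1/3}$, which tends to infinity with $d$ uniformly in $\rho$. We show that the price is $\Omega_T(K)$.

*The instance.* All tolerances equal $1$. Let $n$ be the largest power of $4$ not exceeding $d$. Only the first $n$ secrets belong to groups. Let $s$ be the largest power of $4$ not exceeding $d/r^2$, and set

$$L=\lceil\Lambda\rceil,\qquad Q=sK^2,\qquad\kappa=\frac{16}{TK},\qquad n_j=\frac{s}{4^j},\qquad m_j=\frac{\kappa n_j}{2^j}\quad(j\in[L]).$$

Take $d$ large enough that $\kappa\le1$. We have

$$s>\tfrac14d^{1/4}e^{2\Lambda-2},\qquad K=d^{1/4}e^{-2(\Lambda-1)/3}\Lambda^{1/3}.$$

Since $\ln4<2$ and $\ln8<8/3$, there is an absolute constant $c>0$ such that

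$$n_L\ge c\,d^{1/4},\qquad n_L^3=s\,(s/8^L)^2\ge c\,sK^2.\tag{3}$$

In particular, each $n_j$ is an integer dividing $n$ when $d$ is large. For each level $j$, partition $[n]$ into blocks of size $n_j$. The groups are the sets $W\subseteq[n]$ that satisfy two monotone conditions:

(a) $|[n]\setminus W|\le Q$.

(b) $|W\cap B|\ge m_j$ for every level $j$ and every block $B$ at that level.

*A joint mechanism.* Choose a uniform level $j$ and a uniform block $B$ at that level. For $i\in B$, draw $Z_i$ uniformly from $I_j=[2^{j+1},2^{j+2})$. Set the other coordinates to zero. Then $\|Z\|\le\Delta:=4\sqrt s$, and $\|\epsilon\|=\sqrt d\le\rho\Delta$.

Fix an offset $x$, let $W$ be its set of hits, and let $U=\{i\in[n]:|x_i|>1\}$. Every secret in $U\setminus B$ is missed, and $|B|\le Q$. So if $|U|>2Q$, condition (a) always fails.

Suppose instead that $|U|\le2Q$. Let $t_{ij}$ be the length of $I_j\cap[x_i-1,x_i+1]$. Then $\sum_jt_{ij}\le2$, and this sum vanishes for $i\in[n]\setminus U$. Averaging over the level, the block, and the noise,

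$$\mathbb E\frac{|W\cap B|}{m_j}=\frac1L\sum_j\frac{n_j}{n\,m_j}\sum_{i\le n}\frac{t_{ij}}{2^{j+1}}\le\frac{|U|}{\kappa Ln}\le\frac{2Q}{\kappa Ln}\le\frac{8}{\kappa K}=\frac T2.$$

The last inequality uses $Q\le dK^2/r^2$, $n\ge d/4$, $L\ge\Lambda$, and $K^3=r^2\Lambda$. By Markov's inequality, (b) holds with probability at most $T/2$. Lemma A.1 gives $\Delta^{\rm joint}\le\Delta$.

*Separate mechanisms.* Suppose that the error bounds satisfy $\|a\|\le\gamma K\sqrt s$, where $\gamma\le T/96$. Take $W=W_p$ with $p$ from Lemma A.2. At most $\|a\|^2\le Q$ coordinates have $a_i>1$, so (a) always holds.

Consider a block $B$ at level $j$, and put $D_B^2=\sum_{i\in B}a_i^2$. If $D_B^2\le n_j/2$, at least $n_j/2\ge m_j$ of its secrets are hit with certainty. Otherwise, Cauchy–Schwarz gives

$$E_B:=\mathbb E|W\cap B|\ge\frac{n_j^2}{\sqrt{n_j}\,D_B+n_j}\ge\frac{n_j^{3/2}}{3D_B}.$$

Since $m_j=\kappa n_j^{3/2}/\sqrt s$, we obtain $E_B/m_j\ge T/(48\gamma)\ge2$. The Chernoff bound and $e^{-t}\le t^{-2}$ give

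$$\mathbb P(|W\cap B|<m_j)\le e^{-E_B/8}\le576\,D_B^2/n_j^3.$$

Summing over blocks and levels, and using (3), condition (b) fails with probability at most

$$600\,\|a\|^2/n_L^3\le600\,\gamma^2/c.$$

For a small $\gamma$ depending only on $T$, the risk exceeds $T$. Thus $\Delta^{\rm sep}\ge\gamma K\Delta/4$. ∎

### A.4 Proof of Thm. 5.1

**Upper bound.** Fix $\eta$ and apply Lemma A.4 with $K=K_0$. Since $\|\epsilon\|\le\rho=o(\ln d)$, Lemma A.3 gives

$$\limsup_{d\to\infty}\frac{\Gamma_T(d,\rho)}{\ln d}\le\frac{\ln(1-T')}{\ln(1-T)}\cdot\frac{\sqrt{1+\eta^2}}{3(1-\eta)}.$$

The right side tends to $1/3$ as $\eta\to0$.

**Lower bound.** *The instance.* Give every secret the tolerance $\tau=\frac12-\frac1d$. By Bertrand's postulate, there is a prime $n\in[d/2,d]$. Identify the first $n$ secrets with $\mathbb F_n$. The others belong to no group and receive no noise. Put

$$v=\Big\lfloor\frac{n^{1/3}}{\ln n}\Big\rfloor,\qquad N_k=\Big\lfloor\frac{n}{3|k|^3}\Big\rfloor\quad(1\le|k|\le v),\qquad\gamma=(\ln n)^{-1/2}.$$

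Every $N_k$ is at least $w:=\lfloor\frac13\ln^3n\rfloor$, and $\sum_kN_k\le\frac23\zeta(3)\,n<n$. Fix a labeling $f:\mathbb F_n\to\mathbb Z$ that uses each such label $k$ exactly $N_k$ times and is zero elsewhere.

For an affine bijection $\phi$ of $\mathbb F_n$, give secret $i$ the weight $\lambda_i^\phi=1/N_{f(\phi(i))}$, or weight zero if $f(\phi(i))=0$. The groups are the sets $W\subseteq\mathbb F_n$ such that

$$\lambda^\phi(W):=\sum_{i\in W}\lambda_i^\phi\ge1+\gamma\qquad\text{for every }\phi.$$

The whole of $\mathbb F_n$ is a group, since its weight is $2v$.

*A joint mechanism.* Choose $\phi$ uniformly from the $n(n-1)$ affine bijections, and set $Z_i=f(\phi(i))$. With $H=\sum_{k=1}^v1/k=(\frac13+o(1))\ln d$, we have

$$\|Z\|^2=\sum_kk^2N_k\le\Delta^2:=\tfrac23nH.$$

For large $d$, also $\|\epsilon\|\le\Delta$.

Fix an offset $x$. Since $\tau<\frac12$, at most one integer $k_i$ lies within $\tau$ of $x_i$. Call $i\in\mathbb F_n$ *active* if this integer exists and $1\le|k_i|\le v$. Let $n'$ be the number of active secrets. The $\lambda^\phi$-weight of the hits is

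$$Y=\sum_{i\text{ active}}\frac{\mathbf 1\{f(\phi(i))=k_i\}}{N_{k_i}}.$$

Each summand has mean $1/n$ and second moment at most $1/(nw)$. For $i\ne j$, the pair $(\phi(i),\phi(j))$ is uniform over distinct pairs, so each mixed moment is at most $1/(n(n-1))$. Hence

$$\mathbb EY=\frac{n'}n\le1,\qquad\operatorname{Var}Y\le\frac1w+\frac{n'(n'-1)}{n(n-1)}-\frac{n'^2}{n^2}\le\frac1w.$$

By Chebyshev's inequality, the offset wins with probability at most $1/(\gamma^2w)=o(1)$. Lemma A.1 gives $\Delta^{\rm joint}\le\Delta$.

*Separate mechanisms.* Fix $\delta>0$ and suppose that $\|a\|\le(1-\delta)H\Delta$. For every $\phi$,

$$S:=\sum_i(\lambda_i^\phi)^{2/3}=\sum_kN_k^{1/3}=(1+o(1))\,(n/3)^{1/3}\,2H,$$

so $S^{3/2}=(1+o(1))\,2H\Delta$. With $p$ from Lemma A.2, Hölder's inequality gives

$$\mathbb E\lambda^\phi(W_p)\ge\tau\sum_i\frac{\lambda_i^\phi}{a_i+\tau}\ge\frac{\tau S^{3/2}}{\|a\|+\tau\sqrt n}\ge\frac{1-o(1)}{1-\delta}.$$

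This exceeds $1+2\gamma$ for large $d$. All weights are at most $1/w$, so the Chernoff bound gives

$$\mathbb P\big(\lambda^\phi(W_p)<1+\gamma\big)\le e^{-\gamma^2w/8}=e^{-\Omega(\ln^2n)}.$$

A union bound over the affine maps shows that the risk is $1-o(1)$. Thus $\Delta^{\rm sep}\ge(1-\delta)H\Delta$ for large $d$. ∎

### A.5 Proof of Thm. 6.1

We first compare the number of grid points in a ball with the risk of a quantizer.

**Lemma A.5.** *Let $k\ge1$, $r\ge1$, and $0<\epsilon_1\le\dots\le\epsilon_k\le R$, with $\sum_i\epsilon_i^2\le r^2R^2$. Let $N$ count the vectors $m\in\mathbb Z^k$ with $\sum_im_i^2\epsilon_i^2\le R^2$. Then some $a$ satisfies $\|a\|\le32R\sqrt{\ln(er)}$ and $\prod_ip_i(a)\le1/N$.*

*Proof.* Put $K=32\sqrt{\ln(er)}$. Let $n\ge1$ be the largest index with $4\epsilon_n\sqrt n\le KR$, and put $A=KR/\sqrt n$. Set $a_i=A$ for $i\le n$ and $a_i=0$ otherwise, so that $\|a\|=KR$. We have $\epsilon_i\le A/4$ for $i\le n$, and maximality gives $\epsilon_i^2>A^2/32$ for $i>n$.

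Let $\vartheta(x)=\sum_{m\in\mathbb Z}e^{-xm^2}$ and $t=n/(2R^2)=K^2/(2A^2)$. Every counted vector satisfies $\exp(tR^2-t\sum_im_i^2\epsilon_i^2)\ge1$, so

$$N\le e^{n/2}\prod_i\vartheta(t\epsilon_i^2).$$

For $i\le n$, the bound $\vartheta(x)\le1+\sqrt{\pi/x}$ gives

$$\vartheta(t\epsilon_i^2)\le\frac A{\epsilon_i}\Big(\frac14+\frac{\sqrt{2\pi}}K\Big)\le\frac A{3\epsilon_i}.$$

For $i>n$, we have $t\epsilon_i^2>16\ln(er)$, so $\ln\vartheta(t\epsilon_i^2)\le4(er)^{-16}$. There are at most $32r^2R^2/A^2\le r^2n$ such indices. Together they contribute a factor of at most $e^{n/2}$. Therefore

$$N\le(e/3)^n\prod_{i\le n}\frac A{\epsilon_i}\le\prod_i\frac1{p_i(a)}.\qquad∎$$

**Upper bound.** Let $z$ be the error of a mechanism with distortion at most $1$ and risk at most $T$. Put $\eta=(1-T)/4$. For each group $b$, with the subscript denoting restriction to $b$, define

$$R_b^2=\frac{\mathbb E\|z_b\|^2}{\eta}+\frac{\|\epsilon_b\|^2}{\rho^2}.$$

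By disjointness, $\sum_bR_b^2\le1+1/\eta$. Call $b$ *good* if $\|z_b\|\le R_b$. Each group is good with probability at least $1-\eta$.

Let $N_b$ count the vectors $m\in\mathbb Z^b$ with $\sum_{i\in b}m_i^2\epsilon_i^2\le R_b^2$. Independently in each group, the attacker picks one of these uniformly and uses the offsets $2m_i\epsilon_i$.

Rounding $z_i/(2\epsilon_i)$ to the nearest integer $m_i$, with ties toward zero, gives $|m_i|\epsilon_i\le|z_i|$. So each good group is guessed with conditional probability at least $1/N_b$. In particular $N_b\ge2$, since otherwise the risk would be at least $1-\eta>T$.

Put $\Sigma=\sum_b1/N_b$. By Markov's inequality, the good groups contribute at least half of this sum with probability at least $1-2\eta$. Hence

$$T\ge(1-2\eta)(1-e^{-\Sigma/2}),\qquad\text{so}\qquad e^{-\Sigma/2}\ge\frac{1-T}{1+T}.$$

Coordinates of $b$ with $\epsilon_i>R_b$ have $m_i=0$ in every counted vector, and we give them $a_i=0$. At least one coordinate remains, because $N_b\ge2$. The remaining coordinates satisfy Lemma A.5 with $R=R_b$ and $r=\min(\rho,\sqrt\ell)$. Applying it in every group, and setting $a_i=0$ outside the groups, gives $\|a\|=O_T(\sqrt{\ln(er)})$ and

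$$1-\pi(a)\ge\prod_b(1-1/N_b)\ge e^{-2\Sigma}\ge\Big(\frac{1-T}{1+T}\Big)^4.$$

Lemma A.3 completes the upper bound, since we may always take $\ell\le d$.

**Lower bound.** Let $r=\min(\rho,\sqrt d)$. It suffices to prove a bound of order $\sqrt{\ln(er)}$. Secrets that belong to no group receive negligible tolerances.

If $r$ is bounded in terms of $T$, use the single group $\{1\}$ with $\epsilon_1=1$. Quantization gives $\Delta^{\rm joint}\le2/T$, and Lemma A.2 gives $\Delta^{\rm sep}\ge1$. The price is at least $T/2$.

For large $r$, take $\beta=\lfloor Tr/4\rfloor$ disjoint groups, each with $k=\lceil2\beta/T\rceil\le r$ secrets of tolerance $1$. They fit because $\beta k\le r^2\le d$. In each group, let the error be $3$ on one uniformly chosen secret and zero on the others. The distortion is $\Delta=3\sqrt\beta$, and $\|\epsilon\|\le\rho\Delta$.

A fixed offset hits an entire group for at most one of the $k$ choices. It therefore wins with probability at most $\beta/k\le T/2$, and Lemma A.1 gives $\Delta^{\rm joint}\le\Delta$.

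Now suppose that a separate mechanism has $\|a\|^2\le\frac14\beta\ln\beta$. At least half of the groups satisfy $\|a_b\|^2\le\frac12\ln\beta$. The probabilities in Lemma A.2 satisfy $p_i\ge e^{-a_i^2}$: this is clear for $a_i\le1$, and otherwise $\lceil a_i\rceil\le1+a_i^2$. Each such group is therefore contained in $W_p$ with probability at least $\beta^{-1/2}$, independently of the others. The risk is at least $1-e^{-\sqrt\beta/2}$, which exceeds $T$ for large $r$. Hence

$$\Delta^{\rm sep}\ge\tfrac16\,\Delta\sqrt{\ln\beta}=\Omega_T\big(\Delta\sqrt{\ln(er)}\big).\qquad∎$$
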